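# Two Fixed Conditional Independences Make Minimal Database Repair NP-Hard to Approximate within $N^{1-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal database repair, introduced by Salimi, Rodriguez, Howe and Suciu, inserts and deletes as few tuples as possible so that training data satisfies a saturated conditional independence (CI). They left the case of several CIs to future work. We show that a second constraint can destroy approximability.

For one fixed pair of saturated CIs on four attributes and every fixed $0<\varepsilon<1/2$, it is NP-hard to tell whether a bag of $N$ tuples can be repaired by $N^{\varepsilon}$ deletions or needs $N^{1-\varepsilon}$ insertions and deletions. Ratio $N$ is trivial, so the exponent is optimal. The result holds for bags whose two labels take two and three values. With unbounded domains it also holds for sets, where CIs become multivalued dependencies (MVDs).

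For sets and the MVDs given by separation in a fixed graph, we obtain a dichotomy. Repair has a constant-factor approximation if the graph is chordal, and is otherwise NP-hard to approximate within $N^{1-\varepsilon}$.

## 1 Introduction

Suppose an employer wants to train a model on its past decisions, and an audit finds that they depend on an attribute that should have played no role. The Capuchin system of Salimi et al. [1] treats this as an integrity violation. It inserts and deletes tuples until the label is independent of the inadmissible attributes given the admissible ones. To keep the data useful, it seeks a repair with few changes.

Capuchin enforces one CI. Its authors leave several CIs to future work, observing that their MaxSAT method could be extended to them [1, Secs. 5 and 6.4]. We ask what an efficient extension could guarantee.

**Example 1.1.** The employer records an interview decision $Y_1$ (yes or no), a pay grade $Y_2$ (one of three), hobbies $I_1$ and a neighborhood $I_2$. One audit objects to hobbies in interview decisions, and another to neighborhoods in pay grades. Each audit holds the other attributes fixed, which gives

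$$\varphi_1=(Y_1\perp I_1\mid Y_2I_2),\qquad \varphi_2=(Y_2\perp I_2\mid Y_1I_1).$$

A deletion made for $\varphi_2$ can violate $\varphi_1$, and repairing that can violate $\varphi_2$ elsewhere. Each step offers a choice of what to delete, and the choices determine how far the damage spreads.

Earlier results on related problems are encouraging (Fig. 1). Deletion-only repair for functional dependencies has a 2-approximation [2]. Repair for one MVD consists of independent Boolean rank-one approximation problems, which are NP-hard [3] but have a polynomial-time approximation scheme [4, 5]. For CIs, [1] states NP-hardness of exact repair, and OTClean [6] replaces the objective by an optimal transport cost. We know of no published inapproximability result for a fixed set of MVDs or saturated CIs.

| Constraints | Polynomial-time approximation ratio |
|---|---|
| Functional dependencies (deletions) | $2$ [2] |
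| One MVD | $1+\varepsilon$ [4, 5] |
| MVDs of a fixed chordal graph | constant (this paper) |
| MVDs of any other fixed graph | not $N^{1-\varepsilon}$ unless P = NP (this paper) |
| The CIs $\varphi_1,\varphi_2$ | not $N^{1-\varepsilon}$ unless P = NP (this paper) |

*Figure 1: Approximability of minimal repair for $N$ tuples.*

There is always a trivial algorithm with ratio $N$: return the data if it is consistent, and otherwise keep a single tuple. Our results show that this can be essentially optimal.

- For $\varphi_1,\varphi_2$, distinguishing repair cost $N^\varepsilon$ from $N^{1-\varepsilon}$ is NP-hard. This holds for bags with the label domains of Example 1.1, and for sets with unbounded domains. The hard inputs satisfy $\varphi_1$ and are one insertion away from satisfying $\varphi_2$.
- The same gap holds for every fixed set of saturated CIs containing a pattern that we call a square.
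- Under set semantics, the MVDs of a chordal graph have a constant-factor repair algorithm. Every other graph yields a square.

Section 2 fixes notation and Section 3 states the theorems. Section 4 gives the reduction, Section 5 the algorithm, and Section 6 the limits of both. The longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Background on Database Repair

A *bag* $B$ over attributes $\mathbf V$ gives each tuple $t$ a nonnegative integer multiplicity $B(t)$. Its size is $N=\sum_tB(t)$, and an input lists all $N$ rows. A *set* is a bag with multiplicities 0 and 1. A tuple is *present* if its multiplicity is positive, and *missing* otherwise. The distance between $B$ and $B'$ is $\sum_t|B(t)-B'(t)|$.

A *saturated CI* $(\mathbf X\perp\mathbf Y\mid\mathbf Z)$ is given by a partition of $\mathbf V$ with $\mathbf X,\mathbf Y$ nonempty. For tuples $t,t'$ that agree on $\mathbf Z$, their *mix* $t\otimes t'$ takes $\mathbf X\mathbf Z$ from $t$ and $\mathbf Y$ from $t'$. The bag satisfies the CI if, for all such pairs,

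$$B(t)B(t')=B(t\otimes t')\,B(t'\otimes t).\tag{1}$$

Equivalently, each value of $\mathbf Z$ has a contingency matrix of rank at most one. Equation (1) implies the *exchange property*: if $t$ and $t'$ are present, so is their mix. For sets, the exchange property is equivalent to (1) and is the MVD $\mathbf Z\twoheadrightarrow\mathbf X$.

Fix a set $\Sigma$ of saturated CIs, and call a bag *consistent* if it satisfies them all. *Minimal repair* asks for a consistent bag nearest to the input. Under *set semantics*, both input and output are sets.

The definition in [1] divides out common factors of the multiplicities. This does not affect our results. Our distance lower bounds cover all consistent bags, and our hard inputs and their cheap repairs contain tuples of multiplicity one.

### 2.2 Background on Circuits and Expanders

**Monotone circuits.** A monotone circuit consists of inputs and AND and OR gates of fan-in two. It *accepts* a set $S$ of inputs if its output gate is 1 when exactly the inputs in $S$ are 1.

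**Expanders.** We use the following theorem of Guruswami, Umans and Vadhan.

**Theorem 2.1** ([7, Thm. 3.3]). *Let $E$ be an irreducible polynomial of degree $n$ over $\mathbb F_q$, and let $g,m$ be positive integers. For a polynomial $f$ of degree less than $n$, put $f_j=f^{g^j}\bmod E$ and*

$$\Gamma(f)=\{(y,f_0(y),\dots,f_{m-1}(y)):y\in\mathbb F_q\}\subseteq\mathbb F_q^{m+1}.$$

*Every set $F$ of at most $g^m$ such polynomials satisfies*

$$\Big|\bigcup_{f\in F}\Gamma(f)\Big|\ge\big(q-(n-1)(g-1)m\big)\,|F|.$$

## 3 The Approximability of Minimal Repair

**Theorem 3.1.** *Let $\Sigma=\{\varphi_1,\varphi_2\}$ and fix $0<\varepsilon<1/2$. Given a bag of size $N$, it is NP-hard to distinguish these cases:*

- *(Yes) Deleting at most $N^\varepsilon$ tuples makes it consistent.*
- *(No) Every consistent bag is at distance at least $N^{1-\varepsilon}$ from it.*

*This holds under either one of the following restrictions:*

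*(a) $Y_1$ takes two values and $Y_2$ takes three;*

*(b) the input is a set.*

*In both versions, the input may be assumed to satisfy $\varphi_1$, and to satisfy $\varphi_2$ after one insertion.*

Since $\varepsilon$ is arbitrary, no polynomial-time algorithm has ratio $N^{1-\varepsilon}$ for any fixed $\varepsilon>0$, unless P = NP. The theorem transfers to other constraints through the following pattern.

**Definition 3.2 (Square).** A CI $(\mathbf X\perp\mathbf Y\mid\mathbf Z)$ *splits* a set of attributes if that set avoids $\mathbf Z$ and meets both $\mathbf X$ and $\mathbf Y$. A *square* in $\Sigma$ consists of disjoint nonempty attribute sets $S_1,\dots,S_4$ such that, among their 15 nonempty unions, exactly $S_1\cup S_3$ and $S_2\cup S_4$ are split by some member of $\Sigma$.

For instance, a pair of CIs has a square whenever the conditioning set of each meets both sides of the other.

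**Corollary 3.3.** *For every fixed $\Sigma$ with a square, the two cases of Theorem 3.1 are NP-hard to distinguish, even when the input is a set.*

For a graph $G$ on $\mathbf V$, let $\Sigma_G$ contain every saturated CI $(\mathbf X\perp\mathbf Y\mid\mathbf Z)$ with no edge between $\mathbf X$ and $\mathbf Y$. A graph is *chordal* if it has no induced cycle of length at least four.

**Theorem 3.4.** *Fix $G$, and consider minimal repair for $\Sigma_G$ under set semantics. If $G$ is chordal, it has a polynomial-time $6^{|\mathbf V|}$-approximation. Otherwise it is NP-hard to approximate within $N^{1-\varepsilon}$ for every fixed $\varepsilon>0$.*

Chordality is a familiar boundary in the theory of acyclic schemas [8]. The pair $\varphi_1,\varphi_2$ is $\Sigma_G$ for the four-cycle, the graph on which Moussouris [9] found a Markov distribution that does not factorize.

## 4 Reducing 3SAT to Minimal Repair

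We first turn a formula into a monotone circuit whose smallest accepted set is either tiny or huge. We then build a database in which a missing tuple represents a true gate.

### 4.1 From Formulas to Circuits

**Lemma 4.1.** *For every $0<\delta<1/2$ there are a constant $\lambda$ and a polynomial-time algorithm with the following behavior. Given a 3CNF formula $\psi$ on $n$ variables, with $n$ sufficiently large, it outputs a monotone circuit with $M\ge n$ inputs and at most $M^\lambda$ gates, and an integer $K$ with $M^{1-\delta}\le K\le M$.*

1. *If $\psi$ is satisfiable, the circuit accepts a set of at most $M^\delta$ inputs.*
2. *Otherwise, every accepted set has at least $K$ inputs.*

The gap of Dinur and Safra [10] for this problem is subpolynomial, which is too small for our purpose, so the Appendix includes a proof of the lemma. Encoding a witness by its neighbors in an expanding graph follows Umans [11]. Using perfect hashing inside a monotone circuit follows Marx [12].

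### 4.2 From Circuits to Weighted Rules

A *rule* is an implication $x\to y\vee z$. We give each input and gate a variable. An OR gate $x=y\vee z$ yields the rule $x\to y\vee z$. An AND gate $x=y\wedge z$ yields $x\to y\vee y$ and $x\to z\vee z$. There are $s\le2M^\lambda$ rules.

The values in any evaluation of the circuit satisfy the rules. Conversely, if an assignment satisfies the rules and makes the output true, then the circuit accepts the set of true inputs. This follows by induction over the gates.

The circuit has many more gates than inputs. To make that overhead negligible, we compose it with itself to a constant depth $h$. There is one copy at level $h$. Each input of a copy at level $j\ge2$ is identified with the output of a new copy at level $j-1$.

A copy *owns* its rules and all its variables except its output. Everything owned by a level-$j$ copy has *weight* $K^j$. The output $o$ of the top copy has weight $K^h$.

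### 4.3 From Rules to Tuples

Write tuples as $(a,b,c,d)$, in the order $Y_1,Y_2,I_1,I_2$. A *$\varphi_1$-group* consists of the tuples with a given key $(b,d)$, arranged in rows $a$ and columns $c$. A *$\varphi_2$-group* has key $(a,c)$, rows $b$ and columns $d$.

Each variable $v$ gets two $I_1$-values $v_0,v_1$. For each rule $\gamma=(x\to y\vee z)$ and each $e\in\{0,1\}$, create a new $I_1$-value $\gamma_e$, two new $I_2$-values $p,p'$, and three *occurrences*

$$(x,e,p),\qquad(y,1-e,p),\qquad(z,e,p').$$

Then add the tuples in Fig. 2. The values $\alpha_{b,d}\ne0$ and $\beta_{v,b}\notin\{0,1\}$ are chosen in Section 4.4.

| Tuple | Added for | Role |
|---|---|---|
| $(0,b,\gamma_e,d)$ | $b\in\{0,1\}$, $d\in\{p,p'\}$ | light |
| $(\alpha_{b,d},b,\gamma_e,d)$ | $b\in\{0,1\}$, $d\in\{p,p'\}$ | anchor of $\gamma$ |
| $(0,b,v_b,d)$ | each occurrence $(v,b,d)$ | light |
| $(\alpha_{b,d},b,v_b,d)$ | each occurrence $(v,b,d)$ | anchor of $\gamma$ |
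| $(0,\beta_{v,b},v_b,d)$ | each occurrence $(v,b,d)$ | anchor of $v$ |

*Figure 2: The tuples for a rule $\gamma$ and a bit $e$. An anchor has the weight of its rule or variable.*

To create a violation, take a new $I_2$-value $d_0$ and one more occurrence $(o,0,d_0)$. Add only the tuple $(0,\beta_{o,0},o_0,d_0)$ for it, as an anchor of $o$. Its light tuple

$$\rho=(0,0,o_0,d_0)$$

is left out of the database. Finally, add $K^h$ *guards* $(1,0,c_i,d_0)$, where the $c_i$ are new values.

Each pair $(b,d)$ is used by at most one occurrence. The groups containing light tuples of the database are therefore of three kinds.

- **(G1)** The $\varphi_2$-group with key $(0,\gamma_e)$ is $\{0,1\}\times\{p,p'\}$.
- **(G2)** The $\varphi_2$-group with key $(0,v_b)$ is $\{b,\beta_{v,b}\}\times\{d:(v,b,d)\text{ is an occurrence}\}$, except that $\rho$ is left out.
- **(G3)** The $\varphi_1$-group with key $(b,d)$, for $b\in\{0,1\}$ and $d\in\{p,p'\}$, is $\{0,\alpha_{b,d}\}\times\{\gamma_e,v_b\}$. Here $(v,b,d)$ is the occurrence using $(b,d)$. If there is none, the column $v_b$ is omitted.

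The guards form a one-row $\varphi_1$-group, and each guard is alone in its $\varphi_2$-group.

### 4.4 Making Anchors Expensive

**The bag instance.** For restriction (a), set every $\alpha$ to 1 and every $\beta$ to 2. Give each anchor multiplicity equal to its weight, and every other tuple multiplicity one.

Apart from the hole at $\rho$, each row in (G1)–(G3) is constant. The $\varphi_2$-group with key $(1,\gamma_e)$ is a constant $2\times2$ matrix. The $\varphi_2$-groups with keys $(1,v_b)$ and the $\varphi_1$-groups with keys $(2,d)$ have one row each. This accounts for all groups.

**The set instance.** For restriction (b), let the $\alpha$'s and $\beta$'s be distinct new values. Every anchor is then alone in one of its two groups.

Let $t$ be a tuple that is alone in a group. Expanding $t$ to depth 0 does nothing. To *expand $t$ to depth $j\ge1$*:

1. Enlarge that group to a full $(K+1)\times(K+1)$ table, using $K$ new row values and $K$ new column values.
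2. Expand to depth $j-1$ each of the $2K$ new tuples in the row or column of $t$.

Step 2 is possible because every new tuple is alone in its other group: the keys of those groups are distinct and each contains a new value. An expansion changes no other existing group. For constant $j$ it adds $O(K^{j+1})$ tuples. We expand every anchor of weight $K^j$ to depth $j$.

In both instances, every group has rank one, except possibly the $\varphi_2$-group from which $\rho$ was left out. The input thus satisfies $\varphi_1$, and it satisfies $\varphi_2$ once $\rho$ is inserted.

The *bundle* of an anchor consists of its duplicates in the bag instance, and of the anchor with its expansion in the set instance. Different bundles are disjoint.

**Lemma 4.2.** *A consistent bag that misses an anchor of weight $K^j$ misses at least $K^j$ tuples of its bundle.*

*Proof.* This is immediate for the bag instance. For the set instance, we prove the bound for every tuple $t$ expanded to depth $j$, by induction on $j$. For $j=0$, count $t$ itself.

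For $j\ge1$, a present tuple in the row of $t$ and a present tuple in its column would force $t$ to be present. So all $K$ new tuples in the row, or all $K$ in the column, are missing. Their expansions are disjoint, and each contributes $K^{j-1}$. ∎

### 4.5 Repairs and Assignments

Given a consistent bag, call a variable *true* if the light tuple of one of its occurrences is missing.

**Lemma 4.3.** *This assignment satisfies $\gamma=(x\to y\vee z)$ whenever all anchors of $\gamma$ and of $x$ are present.*

*Proof.* Suppose the light tuple $(0,e,x_e,d)$ is missing. Let $p,p'$ be the values created for $\gamma$ and $e$. Each step below uses the exchange property.

1. Since $(0,\beta_{x,e},x_e,d)$ is present, $\varphi_2$ shows that $(0,e,x_e,p)$ is missing.
2. Since $(\alpha_{e,p},e,x_e,p)$ is present, $\varphi_1$ shows that $(0,e,\gamma_e,p)$ is missing.
3. By $\varphi_2$, either $(0,1-e,\gamma_e,p)$ or $(0,e,\gamma_e,p')$ is missing.

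In the first case, $(\alpha_{1-e,p},1-e,\gamma_e,p)$ is present, so by $\varphi_1$ the tuple $(0,1-e,y_{1-e},p)$ is missing and $y$ is true. In the second case, $(\alpha_{e,p'},e,\gamma_e,p')$ is present, so $(0,e,z_e,p')$ is missing and $z$ is true. ∎

**Lemma 4.4.** *Suppose an assignment satisfies all rules and makes $o$ true. Then either instance can be made consistent by deleting at most 14 tuples per rule that contains a true variable.*

*Proof.* Consider a rule $\gamma=(x\to y\vee z)$ that contains a true variable, and a bit $e$. For each of the three occurrences $(v,b,d)$ with $v$ true, delete $(0,b,v_b,d)$ and $(0,b,\gamma_e,d)$. Also delete $(0,1-e,\gamma_e,p')$. This is at most seven deletions for each $e$.

In every group (G2) or (G3), the light row is now entirely present or entirely missing. This includes the row of $\rho$, because $o$ is true.

In a modified group (G1), the surviving cells are those among $(e,p)$, $(1-e,p)$ and $(e,p')$ whose variables $x,y,z$, respectively, are false. The rule is satisfied and contains a true variable, so $y$ or $z$ is true. The survivors therefore lie in one row or one column.

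No other group changes, so all groups have rank at most one. ∎

**Proof of Theorem 3.1.** Apply Lemma 4.1 with $\delta=\varepsilon/4$, and take $h=\lceil(\lambda+3)/\delta\rceil$. We may assume $n$ is large by adding unused variables.

*Size.* Level $j$ has $M^{h-j}$ copies. Each contributes $O(s)$ tuples through Fig. 2. Its anchors have weight at most $K^{j+1}$, so their bundles have size $O(K^{j+2})$. Hence $N=O(sM^{h+2})$, and the construction takes polynomial time. Counting the guards for the lower bound, we have for large $n$

$$M^{(1-\delta)h}\le K^h\le N\le M^{(1+\delta)h}.\tag{2}$$

*Satisfiable case.* Fix an accepted set $S$ with $|S|\le M^\delta$. Call the top copy active. Call a child of an active copy active if it is attached at an input in $S$. In active copies, use the values of the circuit on $S$, and set all other variables to false.

This satisfies all rules and makes $o$ true. Only the rules of active copies contain true variables, and there are at most $hM^{\delta h}$ active copies. By Lemma 4.4 and (2), the number of deletions needed is at most

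$$14shM^{\delta h}\le M^{2\delta h}\le N^{2\delta/(1-\delta)}\le N^\varepsilon.$$

*Unsatisfiable case.* Let $B'$ be any consistent bag. We show that its distance from the input is at least $K^h$. By (2), this is at least $N^{(1-\delta)/(1+\delta)}\ge N^{1-\varepsilon}$.

Suppose $\rho$ is present in $B'$. For each $i$, either the guard $(1,0,c_i,d_0)$ was deleted, or $\varphi_1$ forces the insertion of $(0,0,c_i,d_0)$. This gives $K^h$ changes.

So assume $\rho$ is missing, which makes $o$ true. If an anchor of $o$ is missing, Lemma 4.2 finishes the proof. Otherwise, charge to each copy the anchor bundles of the rules and variables it owns, together with the light tuples created for its rules. These collections are disjoint parts of the input. It suffices to prove the following claim and apply it to the top copy.

> If the output of a level-$j$ copy is true and all anchors of that output are present, then at least $K^j$ tuples charged to the copy and its descendants are missing.

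If an anchor charged to the copy is missing, apply Lemma 4.2. Otherwise, Lemma 4.3 shows that all rules of the copy hold. By Lemma 4.1, at least $K$ of its inputs are true, and all their anchors are present. For $j=1$, each of these inputs has a missing light tuple charged to the copy. For $j\ge2$, induction gives $K^{j-1}$ missing tuples in each of $K$ disjoint subtrees. ∎

## 5 Repair for Chordal Graphs

This section uses set semantics. Intersecting a consistent set with the product of the input's active domains preserves consistency and does not increase its distance from the input. We therefore work inside that product, which has polynomial size.

The algorithm removes one attribute at a time and records its effect in a weight. We allow any weight $w(t)$ that is a product of nonnegative integer factors, each depending only on the attributes of a clique of $G$. The cost of repairing $D$ to $R$ is the total weight $w(D\triangle R)$. Initially $w=1$.

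Every chordal graph has a vertex $X$ whose neighbors $\mathbf Z$ form a clique. Write tuples as $(u,t)$, where $u$ is the value of $X$. Then $w(u,t)=f_z(u)\,g(t)$ with $z=t[\mathbf Z]$, where $f_z$ collects the factors whose cliques contain $X$. We extend $f_z$ and $g$ to sets by summation. Let $D(t)=\{u:(u,t)\in D\}$.

**Algorithm 1: Repair$(G,D,w)$.**

1. If $G$ has one vertex, return $D$. Otherwise choose $X$ and $\mathbf Z$ as above.
2. For each value $z$, try each set $U=D(t_0)$ with $t_0[\mathbf Z]=z$. Pair it with
$$L=\{t:t[\mathbf Z]=z,\ f_z(D(t)\triangle U)<f_z(D(t))\}.$$
Let $U_z\times L_z$ be the resulting product that is nearest to the part of $D$ with $\mathbf Z=z$.
3. Put $w'(t)=g(t)f_z(U_z)$, where $z=t[\mathbf Z]$. Compute $L'=$ Repair$(G-X,\bigcup_zL_z,w')$.
4. Return $\{(u,t):t\in L',\ u\in U_{t[\mathbf Z]}\}$.

Step 2 is a weighted form of the known column-selection 2-approximation for Boolean rank one [13]. The Appendix shows that fixing the sets $U_z$ loses only a constant factor in the remaining problem.

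## 6 Discussion

**Label domains.** Restrictions (a) and (b) of Theorem 3.1 cannot be imposed together, unless P = NP.

**Proposition 6.1.** *Under set semantics, if $Y_1$ and $Y_2$ take $q_1$ and $q_2$ values, then minimal repair for $\varphi_1,\varphi_2$ has a polynomial-time $2q_1q_2$-approximation.*

In Example 1.1, duplicate rows thus make the difference between ratio 12 and hardness within $N^{1-\varepsilon}$.

**Other operations.** The Yes case uses only deletions, so the gap also holds for deletion-only repair. Up to factors of two, it holds for cell updates on bags when new values are allowed. A deletion can be replaced by overwriting $I_1$ and $I_2$ with new values, and one update moves a bag by distance at most two.

**Exactness.** The lower bound concerns integer multiplicities and exact CIs, as in the definition of minimal repair in [1]. We make no claim about fractional reweighting or about enforcing CIs only approximately.

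## 7 Conclusions and Future Work

Unless P = NP, no polynomial-time extension of Capuchin to arbitrary pairs of saturated CIs improves on the trivial ratio $N$ by a polynomial factor. For the MVDs of a graph, chordality separates this behavior from constant-factor approximability.

We have not settled bags with two binary labels, bags with chordal constraints, or general constraint sets without a square. The last case includes one label with several admissible sets.

## Appendix: Proofs

### Proof of Lemma 4.1

*Parameters.* Let $m$ be a constant chosen below, and assume $n\ge m$. Let $\ell$ be the least power of two with $\ell\ge n$. Put

$$g=\ell^m,\qquad q=\ell^{m+2},\qquad K=g^m=\ell^{m^2},\qquad M=q^{m+1}=\ell^{(m+1)(m+2)}.$$

Choose $m$ so large that $K\ge M^{1-\delta}$ and $\ell^{m+3}\le M^\delta$. In particular, $nq\le M^\delta$. An irreducible polynomial of degree $n$ over $\mathbb F_q$ can be found deterministically in polynomial time, since the characteristic is two [14].

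Identify $w\in\{0,1\}^n$ with the polynomial having coefficient vector $w$. Write the set in Theorem 2.1 as

$$\Gamma(w)=\{(y,\sigma_y(w)):y\in\mathbb F_q\}.$$

The circuit has one input $X_{y,u}$ for each $(y,u)\in\mathbb F_q\times\mathbb F_q^m$. Since $(n-1)(g-1)m<q$, Theorem 2.1 gives:

$$\text{if }|S|<K,\text{ then fewer than }K\text{ strings }w\text{ satisfy }\Gamma(w)\subseteq S.\tag{3}$$

*Additive maps.* Let $\mathbf e_i$ be the $i$th unit vector. Call a map $\sigma$ from $\{0,1\}^n$ to an abelian group *additive* if $\sigma(w)=\sum_iw_i\sigma(\mathbf e_i)$. We use three families of additive maps, all with ranges of polynomial size.

- The maps $\sigma_y$. These are additive because $g$ is a power of the characteristic.
- For each clause $\kappa$ of $\psi$, the map $\sigma_\kappa$ listing the values of its variables, as a vector over $\mathbb F_2$.
- For each of the first $2n^2K^2$ primes $r$, the fingerprint $\pi_r(w)=\sum_iw_i2^{i-1}\bmod r$.

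*The circuit.* For each such prime $r$, define the gates below. Here $v\in\mathbb Z_r$, the map $\sigma$ belongs to one of the first two families, and $u$ lies in its group. Let $Q^r_0(v)=1$, and let $P^r_0(v,\sigma,u)=1$ exactly when $v=0$ and $u=0$. For $1\le i\le n$, let

$$P^r_i(v,\sigma,u)=\bigvee_{b\in\{0,1\}}\Big[Q^r_{i-1}\big(v-b\pi_r(\mathbf e_i)\big)\wedge P^r_{i-1}\big(v-b\pi_r(\mathbf e_i),\,\sigma,\,u-b\sigma(\mathbf e_i)\big)\Big],$$

$$Q^r_i(v)=\bigwedge_{y\in\mathbb F_q}\ \bigvee_u\big[P^r_i(v,\sigma_y,u)\wedge X_{y,u}\big].$$

The output is

$$\bigwedge_r\ \bigvee_v\ \bigwedge_\kappa\ \bigvee_{u\text{ satisfying }\kappa}P^r_n(v,\sigma_\kappa,u).$$

Replace the constants 0 and 1 by the AND and the OR of all inputs, respectively. This changes no value on a nonempty proper subset of the inputs, and the empty set is then rejected. Expand all gates to fan-in two. We may assume $\psi$ has no repeated clauses, so the size is polynomial in $n$, and hence at most $M^\lambda$ for a constant $\lambda$.

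*Part 1.* Let $w$ satisfy $\psi$, and let $w^{(i)}$ be $w$ with all bits after position $i$ set to zero. Take $S=\bigcup_{i=1}^n\Gamma(w^{(i)})$, which has size at most $nq\le M^\delta$.

By induction on $i$, the gates $P^r_i(\pi_r(w^{(i)}),\sigma,\sigma(w^{(i)}))$ and $Q^r_i(\pi_r(w^{(i)}))$ are 1 for all $r$ and $\sigma$. So $S$ is accepted.

*Part 2.* Suppose $S$ is accepted and $|S|<K$. We show that $\psi$ is satisfiable. Put $C_0=W_0=\{0\}$, and for $i\ge1$ put

$$C_i=\{w+b\mathbf e_i:w\in W_{i-1},\ b\in\{0,1\}\},\qquad W_i=\{w\in C_i:\Gamma(w)\subseteq S\}.$$

By (3), $|C_i|\le2K$. So there are at most $2nK^2$ unordered pairs of distinct strings lying in a common $C_i$. Each pair collides under fewer than $n$ fingerprints, because a positive integer below $2^n$ has fewer than $n$ prime divisors. Hence some $\pi_r$ is injective on every $C_i$. Fix this $r$.

We claim that if $P^r_i(v,\sigma,u)=1$, then some $w\in C_i$ has $\pi_r(w)=v$ and $\sigma(w)=u$. This is clear for $i=0$.

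For $i\ge1$, take a true disjunct, with bit $b$ and shifted arguments $v',u'$. By induction, some $w'\in C_{i-1}$ has $\pi_r(w')=v'$ and $\sigma(w')=u'$. We check that $w'\in W_{i-1}$. This is immediate if $i=1$.

If $i\ge2$, use $Q^r_{i-1}(v')=1$. For each $y$, the induction hypothesis gives a string $w''\in C_{i-1}$ with $\pi_r(w'')=v'$ and $(y,\sigma_y(w''))\in S$. Injectivity forces $w''=w'$. Thus $\Gamma(w')\subseteq S$, and $w'\in W_{i-1}$. The string $w'+b\mathbf e_i$ proves the claim.

Since the output is 1, there is a $v$ such that every clause is satisfied by some string in $C_n$ with fingerprint $v$. By injectivity these strings are all equal, so $\psi$ is satisfiable. ∎

### Proof of Corollary 3.3

Map $(a,b,c,d)$ to the tuple $\eta(a,b,c,d)$ that takes the values $a,b,c,d$ throughout $S_1,S_2,S_3,S_4$, respectively, and the value 0 elsewhere. Apply this injective map to the set instance of Theorem 3.1.

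A member of $\Sigma$ that splits $S_1\cup S_3$ splits neither $S_1$ nor $S_3$, so it places them on opposite sides. Its mixes therefore correspond under $\eta$ to those of $\varphi_1$. The same holds for $S_2\cup S_4$ and $\varphi_2$.

For the Yes case, let $R$ be a set satisfying $\varphi_1,\varphi_2$. Take a CI in $\Sigma$ and two tuples of $\eta(R)$ that agree on its conditioning set. They differ on a union of the $S_i$. If the CI does not split that union, their mix is one of the two tuples. Otherwise the union is $S_1\cup S_3$ or $S_2\cup S_4$, and the mix lies in $\eta(R)$ by $\varphi_1$ or $\varphi_2$. So $\eta(R)$ satisfies $\Sigma$.

For the No case, let $B'$ satisfy $\Sigma$. Applying (1) to the two splitting CIs shows that the bag $t\mapsto B'(\eta(t))$ satisfies $\varphi_1,\varphi_2$. Its distance from the original input is at most the distance of $B'$ from the image of that input. ∎

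### Proof of Theorem 3.4

The set $\Sigma_G$ splits exactly those nonempty vertex sets that induce disconnected subgraphs. An induced cycle $v_1,\dots,v_\ell$ with $\ell\ge4$ therefore gives the square $\{v_1\},\{v_2\},\{v_3\},\{v_4,\dots,v_\ell\}$. Hardness follows from Corollary 3.3.

Now let $G$ be chordal. Algorithm 1 runs in polynomial time for fixed $G$. The recursive call is valid because $G-X$ is chordal and the new weight factor depends only on the clique $\mathbf Z$.

*Consistency.* A clique cannot meet both sides of a CI in $\Sigma_G$. On any clique, a mix therefore agrees with one of the two tuples that produced it. This gives three facts.

1. Selecting tuples by their values on a clique preserves consistency.
2. The output of Step 4 satisfies $\Sigma_G$. Indeed, a mix of two output tuples has its projection in $L'$, since $L'$ satisfies $\Sigma_{G-X}$. It also agrees with one of the two tuples on the clique $\mathbf Z\cup\{X\}$.
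3. If $R$ satisfies $\Sigma_G$, its projection to $\mathbf V-\{X\}$ satisfies $\Sigma_{G-X}$. Indeed, in any CI of $G-X$ one side avoids $\mathbf Z$, and adding $X$ to the other side gives a CI of $G$.

*Cost of Step 2.* Let $R^*$ be an optimal repair, of cost $\mathrm{opt}$. Its part with $\mathbf Z=z$ is a product $U_z^*\times L_z^*$. If that part is empty, take both factors to be empty.

If $L_z^*\ne\emptyset$, choose $t_0\in L_z^*$ minimizing $f_z(D(t_0)\triangle U_z^*)$. For every $t\in L_z^*$, the triangle inequality gives

$$f_z(D(t)\triangle D(t_0))\le2f_z(D(t)\triangle U_z^*).$$

So $D(t_0)\times L_z^*$ costs at most twice as much as $U_z^*\times L_z^*$. Step 2 chooses the best $L$ for each $U$, so it does at least as well as this product, and at least as well as the empty product. Hence $D_1=\bigcup_zU_z\times L_z$ satisfies

$$w(D\triangle D_1)\le2\,\mathrm{opt},\qquad w(D_1\triangle R^*)\le3\,\mathrm{opt}.$$

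*Cost of the recursive instance.* Call $z$ good if $f_z(U_z^*)\ge\frac12f_z(U_z)$. Let $L^\circ$ be the union of the $L_z^*$ over good $z$. By facts 3 and 1, it satisfies $\Sigma_{G-X}$.

Let $\Delta_z$ be the weight of $(U_z\times L_z)\triangle(U_z^*\times L_z^*)$. For good $z$,

$$\Delta_z\ge f_z(U_z)\,g(L_z\setminus L_z^*)+f_z(U_z^*)\,g(L_z^*\setminus L_z)\ge\tfrac12w'(L_z\triangle L_z^*).$$

For every other $z$,

$$\Delta_z\ge f_z(U_z\setminus U_z^*)\,g(L_z)\ge\tfrac12w'(L_z).$$

Summing over $z$ shows that $L^\circ$ repairs the recursive instance at cost at most $2w(D_1\triangle R^*)\le6\,\mathrm{opt}$.

*The ratio.* The distance from $D_1$ to the output equals the cost of $L'$ in the recursive instance. On $n$ attributes, the algorithm therefore has cost at most $a_n\cdot\mathrm{opt}$, where $a_1=0$ and $a_n=2+6a_{n-1}$. This gives $a_n\le6^n$. ∎

### Proof of Proposition 6.1

Partition the input into classes by the value of $(I_1,I_2)$. Each class has at most $q_1q_2$ tuples. Under either constraint, a mix agrees on $(I_1,I_2)$ with one of the two tuples that produced it. So removing whole classes from a consistent set preserves consistency.

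Form a graph on the classes. Join two classes if their union is inconsistent, and put a loop on each inconsistent class. A union of classes is consistent exactly when it spans no edge or loop.

An optimal repair changes the tuples at no more than $\mathrm{opt}$ values of $(I_1,I_2)$. Removing those values from the repair leaves a consistent union of input classes. The graph thus has a vertex cover of size at most $\mathrm{opt}$.

Taking all looped vertices, and the endpoints of a maximal matching among the rest, gives a cover of size at most $2\,\mathrm{opt}$. Deleting its classes costs at most $2q_1q_2\,\mathrm{opt}$. ∎
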